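# A Short Proof that Clickthrough Agrees with Relevance in Joachims' Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joachims showed that, when two rankings are merged into one list, the ranking with the larger expected share of clicks is the one with more relevant links in expectation. His theorem assumes binary relevance, equal depth of observation in both rankings, a constant average click advantage $\epsilon>0$ for relevant links, and no preference for a ranking beyond relevance. This paper proves the theorem under the same hypotheses with two displayed equations. Given the click and relevance counts of a query, the expected click share of a single ranking is a baseline plus a bonus for each relevant link. Both rankings get the same baseline, so the expected difference in click shares is exactly $\epsilon$ times the expected difference in relevant links.

## 1 Introduction

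Clicks are easy to record, but an evaluator of search engines cares about relevance. The main result of Joachims [4, Theorem 2] connects the two. If a user sees equally many links from two rankings and satisfies two assumptions on clicking, then clicks and relevance put the rankings in the same order in expectation.

Why is this true? The original proof expands the difference between the two click shares and rearranges it until the difference in relevance appears as a factor. This paper looks at one ranking at a time. Its conditional expected click share is an affine function of its number of relevant links, and the function is the same for both rankings. One of the two assumptions supplies this function, and the other says that its average slope is $\epsilon$.

The proof uses only elementary properties of conditional expectation. The paper also replaces the four-case induction for the merging algorithm [4, Theorem 1] by a direct observation.

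## 2 Previous Work

The experiment, the model, the assumptions, and both theorems below are due to Joachims [4]. I know of no proof of his main theorem other than the original. The cancellation that comes from equal depth is his idea, and the identity (5) below is implicit in his calculation. Section 4.3 compares the two proofs.

The method is now called balanced interleaving. Later analyses mostly change the method or the user model. Radlinski et al. [7] point out a bias for nearly identical rankings and propose team-draft interleaving. Hofmann et al. [2] formulate general criteria for interleaved comparisons, and Iizuka et al. [3] study efficiency. Oosterhuis and de Rijke [5] and Cheng et al. [1] examine whether interleaving agrees with A/B testing. The negative results in these papers do not contradict Joachims' theorem, since they do not impose his assumptions.

The viewpoint taken here has precedents in other models. Radlinski and Craswell [6] make it a design constraint that clicks unrelated to relevance favor neither ranking. Vardasbi et al. [9] exploit an affine relation between clicks and relevance in learning to rank. Simionato et al. [8] prove a tie for a user indifferent to relevance by computing the conditional expected credit of each ranking separately. No result from these papers is used below.

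## 3 Combining Two Rankings

The following is Experiment Setup 2 of [4].

**Experiment Setup (Balanced Interleaving)** *Two retrieval functions answer a query with rankings $A=(a_1,a_2,\ldots)$ and $B=(b_1,b_2,\ldots)$. The user is shown a single list $D$, and the clicks on it are logged. Each prefix of $D$ is the union of a prefix of $A$ and a prefix of $B$ whose lengths differ by at most one.*

The recursive procedure in [4] that builds $D$ can be stated as follows. In the experiment, the ranking that goes first is chosen at random.

**Algorithm 1 (Alternate and Delete)** *Write down $a_1,b_1,a_2,b_2,\ldots$ and keep only the first occurrence of each link. Call the result $D=(d_1,d_2,\ldots)$.*

**Theorem 1** *For every position $n$ in $D$ there are $k_a,k_b$ with $k_b\le k_a\le k_b+1$ and*

$$\{d_1,\ldots,d_n\}=\{a_1,\ldots,a_{k_a}\}\cup\{b_1,\ldots,b_{k_b}\}.$$

**Proof** Cut the alternating sequence just after the first occurrence of $d_n$. The distinct links before the cut are $d_1,\ldots,d_n$. By alternation, the entries before the cut are the first $k_a$ of $A$ and the first $k_b$ of $B$, with $k_a-k_b\in\{0,1\}$. ∎

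The analysis in [4] idealizes this by taking $k_a=k_b$, and its main theorem is a statement about that model. The same model is used here.

## 4 Theoretical Analysis

This section states the model and its assumptions, and then proves the main theorem.

### 4.1 Model and Assumptions

Each link is either relevant or non-relevant. For a random query, the user observes the top $K$ links of each ranking. The depth $K$ may be random and may depend on the clicks, and the rankings may overlap. Throughout, $s\in\{a,b\}$ indexes the rankings.

| | among all observed links | in the top $K$ of ranking $s$ |
|---|---|---|
| relevant links | $R$ | $R_s$ |
| non-relevant links | $N$ | $N_s$ |
| clicks on relevant links | $C_r$ | $C_{s,r}$ |
| clicks on non-relevant links | $C_n$ | $C_{s,n}$ |
| all clicks | $C=C_r+C_n$ | $C_s=C_{s,r}+C_{s,n}$ |

Equal depth means that

$$R_a+N_a=R_b+N_b=K. \tag{1}$$

The means $\mathcal E(R_a)$ and $\mathcal E(R_b)$ to be compared are understood to be finite. Write $X=(C_r,C_n,R_a,N_a,R_b,N_b,R,N)$ for the counts. The first assumption concerns three functions of $X$:

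$$P=\frac{C_r}{R\,C},\qquad Q=\frac{C_n}{N\,C},\qquad \Delta=R_a-R_b. \tag{2}$$

Thus $P$ is the share of clicks per relevant link, and $Q$ is the share per non-relevant link. Zero denominators are not discussed in [4]. Here division by zero is read as multiplication by zero, so the formulas also cover queries with $R=0$, $N=0$, or $C=0$.

**Assumption 1** *There is an $\epsilon>0$ such that, for every $d\neq0$ with $\Pr(\Delta=d)>0$,*

$$\mathcal E(P-Q\mid\Delta=d)=\epsilon. \tag{3}$$

Informally, a relevant link has the same average advantage no matter which ranking is ahead or by how much. Joachims also requires (3) for $d=0$, which will not be needed.

**Assumption 2** *For $s\in\{a,b\}$,*

$$\mathcal E(C_{s,r}\mid X)=C_r\frac{R_s}{R},\qquad \mathcal E(C_{s,n}\mid X)=C_n\frac{N_s}{N}. \tag{4}$$

Informally, within each relevance class a ranking receives clicks in proportion to the links it supplies.

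### 4.2 From Relevance to Clickthrough

**Theorem 2** *In the model of Section 4.1, Assumptions 1 and 2 imply*

$$\mathcal E\left(\frac{C_a}{C}\right)-\mathcal E\left(\frac{C_b}{C}\right)=\epsilon\,\bigl(\mathcal E(R_a)-\mathcal E(R_b)\bigr). \tag{5}$$

*In particular, since $\epsilon>0$,*

$$\mathcal E(R_a)>\mathcal E(R_b)\iff\mathcal E(C_a/C)>\mathcal E(C_b/C),$$

$$\mathcal E(R_a)<\mathcal E(R_b)\iff\mathcal E(C_a/C)<\mathcal E(C_b/C).$$

**Proof** Add the two equations in (4) and divide by $C$, which is fixed given $X$. With (1), this gives

$$\mathcal E\left(\frac{C_s}{C}\,\Big|\,X\right)=PR_s+QN_s=KQ+(P-Q)\,R_s. \tag{6}$$

The baseline $KQ$ is the same for both rankings. Subtracting, and averaging over the values of $X$ with a given $\Delta$, leaves

$$\mathcal E\left(\frac{C_a-C_b}{C}\,\Big|\,\Delta\right)=\mathcal E(P-Q\mid\Delta)\,\Delta=\epsilon\,\Delta. \tag{7}$$

The last equality holds by (3) if $\Delta\ne0$, and both sides vanish if $\Delta=0$. Averaging over $\Delta$ gives (5). ∎

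In words, every link earns its ranking the share $Q$, and a relevant link earns the bonus $P-Q$ on top. Two rankings of equal length differ only in their bonuses, and a bonus is worth $\epsilon$ on average.

### 4.3 What Has Become Simpler?

The original proof is already elementary, and the present one rests on the same cancellation. The gain is that almost no calculation is needed to reach it.

**One ranking at a time:** The proof in [4] carries four click counts through a chain of seven equalities, mostly between sums over the joint distribution of eight variables. Much of this serves to extract the factor $r_a-r_b$. In (6) each ranking enters only through $R_s$, so the difference arrives already factored.

**One identity for all cases:** The proof in [4] frames its calculation with four equivalences between inequalities and leaves the opposite sign to analogy. It also passes from a strict to a non-strict inequality between its Equations (13) and (14), a slip that is easily repaired. Identity (5) settles both strict inequalities and the tie at once, and gives the size of the difference.

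## 5 Are the Hypotheses Needed?

The proof uses each of (1), (3), and (4) once. The following examples, which are not part of the proof, show that none of them can simply be deleted. In each example all links are distinct and the user clicks exactly once, so $C=1$.

### 5.1 Is Assumption 1 Needed?

Even a positive advantage is insufficient if it varies with $\Delta$. Let $K=1$, with exactly one of $a_1,b_1$ relevant. With probability $2/3$ the relevant link is $a_1$, and the user then picks it with probability $5/8$. Otherwise the relevant link is $b_1$, and the user always picks it.

Assumption 2 holds because each relevance class contains one link. The conditional mean of $P-Q$ is $1/4$ for $\Delta=1$ and $1$ for $\Delta=-1$. Ranking $A$ leads in expected relevance by $2/3$ to $1/3$, but trails in expected click share by $5/12$ to $7/12$. Cheng et al. [1] describe a similar reversal for heterogeneous users.

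### 5.2 Is Assumption 2 Needed?

Let $K=2$, let only $a_2$ and $b_2$ be relevant, and let the user always pick $a_2$. Then $P-Q=1/2$, so Assumption 1 holds even in its original form. The rankings tie in relevance, but $A$ receives every click.

### 5.3 Is Equal Depth Needed?

Let $A$ go first and let the user observe $a_1,b_1,a_2$, so that $A$ is counted to depth two and $B$ to depth one. Only $a_1$ and $b_1$ are relevant. The user picks the three links with probabilities $2/5$, $2/5$, and $1/5$.

Here $\Delta=0$ and $\mathcal E(P-Q)=1/5$, so Assumption 1 holds in its original form. Assumption 2 holds because relevant clicks split evenly and $A$ supplies the only non-relevant link. The rankings tie in relevance, but their expected click shares are $3/5$ and $2/5$.

## 6 Conclusions and Future Work

In Joachims' equal-depth model, Assumption 2 places the conditional expected click shares of both rankings on one line, and Assumption 1 fixes the average slope of that line. His theorem follows by subtraction.

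The proof does not address whether real users satisfy the assumptions. It does suggest a direct check: by (7), the mean difference in click shares, plotted against $\Delta$, must lie on a line through the origin. Running this check on a large log with relevance judgments would test the two assumptions jointly.
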